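# Rank-One Approximate Solutions to Almost Commuting Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the rank needed to approximately solve a trace-one semidefinite program is governed by the commutators of its constraints. If all pairwise commutators have norm at most $\delta$, then any solution can be rounded to **rank one** while changing each constraint by at most $30\sqrt\delta$. This holds for any dimension, any number of constraints and any norms, and the rounding takes nearly linear time for fixed relative accuracy. We also determine the worst-case error of rank $k$ with $m\ge Ck^3$ constraints: it is $\Theta(\sqrt\delta\,\min\{1,\sqrt{\log m}/k\})$. As an application, we obtain pure hypotheses for Quantum State Tomography with almost commuting measurements.

## 1 Introduction

This paper studies what forces an approximate solution of a semidefinite program (SDP) to have high rank. Hazan [Haz08] treats the positive semidefinite matrices of trace one as a generalization of the simplex, with rank in place of support size. For a feasible program with $m$ constraints of width $\omega$, he obtains an $\varepsilon$-approximate solution of rank $O(\omega^2\log m/\varepsilon^2)$. This is the familiar bound on the support of an approximate solution to a linear program.

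However, a linear program written as an SDP always has a solution of rank one. If the constraints are diagonal, they cannot distinguish $X$ from $xx^*$, where $x_j=\sqrt{X_{jj}}$. Any need for higher rank therefore comes from the failure of the constraints to commute, which the width does not measure. We ask whether the rank can be bounded in terms of
$$\delta=\max_{i,j}\|A_iA_j-A_jA_i\|.$$

Our main result (Theorem 1) is that for every $X\succeq0$ of trace one there is a unit vector $x$ with
$$|x^*A_ix-A_i\bullet X|\le30\sqrt\delta\qquad\text{for all }i.$$
No other parameter enters the bound. In other words, the joint numerical range of any family of Hermitian matrices is within $\ell_\infty$ distance $30\sqrt\delta$ of its convex hull. In particular, the SDP relaxation of minimizing a maximum of quadratic forms over the sphere has additive gap at most $30\sqrt\delta$.

The proof is an algorithm with two steps. The first uses Hazan's solver to move a constant fraction of the trace onto a single vector. The second merges two vectors into one. The running time is of the same order as Hazan's bound for solving the SDP to accuracy $\sqrt\delta$ (Theorem 2).

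We then consider higher accuracy. Rank $k$ always achieves error $19\sqrt{\delta\log m}/k$, and every local minimum of the soft-max objective over rank-$k$ factors does so (Theorem 3). Both bounds are optimal up to constants (Theorem 4). The worst-case rank thus has a threshold. It equals one for $\varepsilon\ge30\sqrt\delta$, and it is $\Theta(\sqrt{\delta\log m}/\varepsilon)$ for $\varepsilon<c\sqrt\delta$ and large $m$.

### 1.1 Existence of rank-one solutions

The joint numerical range is exactly convex for two complex Hermitian matrices, by the Toeplitz–Hausdorff theorem, and for commuting Hermitian families. See [MT20, LPW20] for these results and their extensions. In general, exact solutions of rank $O(\sqrt m)$ exist [Bar95, Pat98]. Gaussian sampling gives approximate solutions of lower rank, with losses that depend on $m$ and on the size of the constraints [NRT99, Bar02, SYZ08]. For positive definite forms, Barvinok [Bar14] bounds the non-convexity by an absolute constant in relative entropy. None of these approximate bounds tends to zero with $\delta$. We know of no earlier bound that does so uniformly in $m$ and in the dimension, even for constraints of norm one.

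One might try to replace the constraints by nearby commuting matrices. This is possible for two matrices [Lin97], at distance $O(\sqrt\delta)$ [KS16], and it has recently been studied for Hamiltonians [FNP26]. It fails for three: there are triples of Hermitian contractions whose commutators tend to zero but whose distance from commuting triples does not [Dav85]. Theorem 1 shows that the existence of rank-one solutions is stable even where commutativity is not.

## 2 Preliminaries

All matrices are over $\mathbb F\in\{\mathbb R,\mathbb C\}$, and logarithms are natural. We write $A\bullet B=\mathbf{Tr}(AB)$ and $[A,B]=AB-BA$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $\mathcal P=\{X\in\mathbb F^{n\times n}:X\succeq0,\ \mathbf{Tr}X=1\}$. For Hermitian $A_1,\dots,A_m$ with $m\ge2$, we consider the SDP
$$\forall i\in[m].\ \ A_i\bullet X\le b_i,\qquad X\in\mathcal P.\tag{1}$$
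A point of $\mathcal P$ is an $\varepsilon$-approximate solution if it violates no constraint by more than $\varepsilon$.

Throughout, $\delta>0$ is an upper bound on all $\|[A_i,A_j]\|$, and $\omega\ge\sqrt\delta$ is an upper bound on all $\lambda_{\max}(A_i)-\lambda_{\min}(A_i)$. Neither is affected if we add multiples of $I$ to the $A_i$. Bilinearity gives the following.

**Fact 1.** *If $B=\beta I+\sum_iy_iA_i$ and $B'=\beta'I+\sum_iy'_iA_i$, then $\|[B,B']\|\le\delta\|y\|_1\|y'\|_1$.*

Running times count arithmetic operations. The number $\tilde N\ge m$ bounds the total number of non-zero entries of the $A_i$, and $\tilde O$ hides logarithmic factors. The next fact is used only for running times.

**Fact 2** ([Haz08], Theorem 1, Lemma 2 and Theorem 3).

*(a) Let $f$ be concave, with $|\frac{d^2}{dt^2}f(Y+t(Z-Y))|\le C_f$ for all $Y,Z\in\mathcal P$ and $t\in[0,1]$. The Frank-Wolfe solver maximizes $f$ over $\mathcal P$ up to error $\eta$ in $O(C_f/\eta)$ iterations. Iteration $j$ adds one rank-one term, given by a top eigenvector of the gradient with additive error $C_f/j^2$ in the Rayleigh quotient.*

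*(b) If the spectrum of a Hermitian matrix lies in an interval of length $L$, the Lanczos method achieves such an error $\eta$, with high probability, using $\tilde O(1+\sqrt{L/\eta})$ matrix-vector products.*

*(c) If (1) is feasible and $\varepsilon\le\omega$, then an $\varepsilon$-approximate solution $VV^*$, where $V$ has $O(\omega^2\log m/\varepsilon^2)$ columns, can be found with high probability in time $\tilde O((\tilde N+n)(\omega/\varepsilon)^{3.5})$.*

**Quantum State Tomography.** In Aaronson's model of quantum state tomography (QST) [Aar07], we are given measurements $0\preceq E_i\preceq I$ of dimension $N$, and estimates $b_i$ of their acceptance probabilities on an unknown state. As in [Haz08], we consider two formulations. The first is to find $X\in\mathcal P$ with
$$\forall i.\ \ |E_i\bullet X-b_i|\le\eta.\tag{2}$$
The second is to minimize over $\mathcal P$ the mean squared error
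$$L(X)=\frac1m\sum_i(E_i\bullet X-b_i)^2.\tag{3}$$
A state is *pure* if it has rank one.

## 3 A rank-one rounding algorithm

In this section we rescale so that $\delta=1$, and hence $\omega\ge1$. We also add $-A_i$ to the family for each $i$. Then
$$d(X,Y)=\max_i\,A_i\bullet(X-Y)$$
is a seminorm of $X-Y$. For $X\in\mathcal P$ and a unit vector $z$, define
$$\varphi_X(z)=\max_{Y\in\mathcal P}\Big\{z^*Yz-\tfrac1{16}d(Y,X)\Big\}.\tag{4}$$
A *Gaussian vector with covariance* $X=VV^*$ is a vector $Vg$, where $g$ is standard Gaussian over $\mathbb F$, normalized by $\mathbb E\,gg^*=I$.

---
**Algorithm 1** ROUND$(X,t)$

1. If $t=0$, return any unit vector.
2. **repeat**
3. &emsp;Draw a Gaussian vector $a$ with covariance $X$, and let $z=a/\|a\|$.
4. &emsp;Compute $Y\in\mathcal P$ attaining the maximum in (4) up to $\frac1{300}$.
5. **until** $z^*Yz-\frac1{16}d(Y,X)\ge\frac1{160}$.
6. Let $v=Yz/\sqrt{z^*Yz}$ and $\mu=\|v\|^2$. If $\mu=1$, return $v$.
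7. Let $X'=(Y-vv^*)/(1-\mu)$ and $y=\text{ROUND}(X',t-1)$.
8. Return MERGE$(\sqrt{1-\mu}\,y,\ v)$.

---
**Algorithm 2** MERGE$(u,v)$, where $\|u\|^2+\|v\|^2=1$

1. Shift each $A_i$ by a multiple of $I$ so that $A_i\bullet(uu^*+vv^*)=0$. Let $h=1/(100\omega^3)$.
2. **while** some $i$ has $2\,\mathrm{Re}\,v^*A_iu>\frac1{10}$ **do**
3. &emsp;Set $(u,v)\leftarrow(u+hA_iv,\ v-hA_iu)$, and rescale the pair so that $\|u\|^2+\|v\|^2=1$.
4. **end while**
5. Choose a sign with $\|u\pm v\|\ge1$, and return $(u\pm v)/\|u\pm v\|$.

---

We state the guarantee in the original scale.

**Theorem 1.** *For every $X\in\mathcal P$, Algorithm 1 with $t=\lceil160\log(\omega/\sqrt\delta)\rceil$ halts almost surely, and returns a unit vector $x\in\mathbb F^n$ such that*
$$\forall i.\quad|x^*A_ix-A_i\bullet X|\le30\sqrt\delta.$$

REMARK: By compactness of the sphere, such an $x$ also exists for infinite families. The constant cannot be less than $\sqrt2$. Indeed, the family of all rank-one projections has $\delta=\frac12$, and for $X=I/n$ every $x$ has error $1-\frac1n$ on the constraint $xx^*$.

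The proof needs one lemma for each algorithm. The first shows that the loop in Algorithm 1 succeeds with constant probability. The computation of $\Omega^2$ in its proof is Landau's derivation of Tsirelson's bound [Lan87].

**Lemma 1.** *If $a$ is Gaussian with covariance $X$, then $\bar\varphi:=\mathbb E\,\varphi_X(a/\|a\|)\ge\frac1{80}$.*

*Proof.* For a probability vector $p$ let $H_p=\frac1{16}\sum_ip_i(A_i-(A_i\bullet X)I)$. The minimax theorem applied to (4) gives
$$\varphi_X(z)=\min_p\lambda_{\max}(zz^*-H_p).$$
For $a\ne0$ put $z=a/\|a\|$, and let $p$ be the minimizer of least Euclidean norm. This choice is semialgebraic in $a$, hence measurable. Set $B_a=\varphi_X(z)I+H_p$. By construction and Fact 1,
$$B_a\succeq zz^*,\qquad B_a\bullet X=\varphi_X(z),\qquad\|[B_a,B_c]\|\le\tfrac1{256}\quad\text{for all }a,c\neq0.$$

The $B_a$ may have large norm, so we pass to
$$R_a=(I+4B_a)^{-1},\qquad S_a=I-2R_a.$$
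Since $B_a\succeq0$, we have $\|R_a\|\le1$ and $\|S_a\|\le1$. Inversion reverses the semidefinite order, so $R_a\preceq(I+4zz^*)^{-1}$ and $z^*R_az\le\frac15$. Also $R_a\succeq I-4B_a$. Therefore
$$a^*S_aa\ge\tfrac35\|a\|^2,\qquad S_a\bullet X\le-1+8\varphi_X(z).\tag{5}$$
The identity $[R_a,R_c]=16\,R_aR_c[B_a,B_c]R_cR_a$ gives
$$\|[S_a,S_c]\|=4\|[R_a,R_c]\|\le\tfrac14.$$

Now let $a,b$ be independent Gaussian vectors with covariance $X$. Put $c=(a+b)/\sqrt2$ and $e=(a-b)/\sqrt2$. Then $(c,e)$ has the same law as $(a,b)$. Consider the Hermitian matrix
$$\Omega=\begin{pmatrix}S_a&S_c\\S_c&-S_a\end{pmatrix},\qquad\Omega^2=\begin{pmatrix}S_a^2+S_c^2&[S_a,S_c]\\-[S_a,S_c]&S_a^2+S_c^2\end{pmatrix}.$$
We have $\|\Omega^2\|\le2+\frac14$, so $\|\Omega\|\le\frac32$. Evaluate the quadratic form of $\Omega$ at $(a,b)$. Since $2\,\mathrm{Re}\,a^*S_cb=c^*S_cc-e^*S_ce$, this yields
$$(a^*S_aa-b^*S_ab)+(c^*S_cc-e^*S_ce)\le\tfrac32(\|a\|^2+\|b\|^2).$$
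The two terms in parentheses on the left have the same expectation, and $\mathbb E\|a\|^2=\mathbb E\|b\|^2=1$. By independence, $\mathbb E\,b^*S_ab=\mathbb E\,S_a\bullet X$. So (5) gives $\frac35+1-8\bar\varphi\le\frac32$, which is the claim. ∎

**Lemma 2.** *Let $Y_0=uu^*+vv^*\in\mathcal P$ and $\mu=\|v\|^2$. Then MERGE$(u,v)$ performs $O(\omega^3)$ iterations and returns a unit vector $x$ with $d(xx^*,Y_0)\le12\mu+\frac1{10}$.*

*Proof.* After the shift, $A_i\bullet Y_0=0$ and $\|A_i\|\le\omega$. The family is still closed under negation, and $d$ is unchanged on $\mathcal P$.

Consider an iteration that uses $A=A_i$, and let $Y=uu^*+vv^*$ be the current state. Before rescaling, the new state is
$$Y'=Y+h[A,J]+h^2AYA,\qquad J=vu^*-uv^*.$$
Its trace is $1+s$, where $s=h^2\,\mathbf{Tr}(AYA)\in[0,h^2\omega^2]$. For every $B$ in the family,
$$|B\bullet[A,J]|=|\mathbf{Tr}([B,A]J)|\le\|J\|_1\le2\|u\|\|v\|\le1.$$
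Hence
$$\Big|B\bullet\Big(\frac{Y'}{1+s}-Y\Big)\Big|=\frac{|hB\bullet[A,J]+h^2B\bullet AYA-sB\bullet Y|}{1+s}\le h+2h^2\omega^3=1.02\,h.$$
On the other hand, the loop condition gives
$$\|v-hAu\|^2\le\|v\|^2-\tfrac h{10}+h^2\omega^2\le\|v\|^2-0.09\,h,$$
and rescaling can only shorten this vector. There are thus at most $\mu/(0.09h)$ iterations, and the final state $Y$ satisfies $|A_i\bullet Y|\le\frac{1.02}{0.09}\mu\le12\mu$ for all $i$.

On exit, $|2\,\mathrm{Re}\,v^*A_iu|\le\frac1{10}$ for all $i$. The sign in line 5 exists by the parallelogram law. Therefore
$$|x^*A_ix|\le|A_i\bullet Y\pm2\,\mathrm{Re}\,v^*A_iu|\le12\mu+\tfrac1{10}.\qquad∎$$

*Proof of Theorem 1.* Since $\varphi_X\le1$, Lemma 1 implies that $\varphi_X(z)\ge\frac1{100}$ with probability at least $\frac1{80}-\frac1{100}=\frac1{400}$. In that case the test in line 5 succeeds, because $\frac1{100}-\frac1{300}>\frac1{160}$. So the expected number of repetitions is $O(1)$.

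By Cauchy–Schwarz, $|w^*Yz|^2\le(w^*Yw)(z^*Yz)$ for all $w$. Hence $vv^*\preceq Y$ and $\mu\le1$, and $X'\in\mathcal P$ when $\mu<1$. Also $\mu\ge|z^*v|^2=z^*Yz$. The test in line 5 therefore guarantees
$$\mu\ge\tfrac1{160},\qquad d(Y,X)\le16\mu-\tfrac1{10}.\tag{6}$$

We prove by induction on $t$ that, for every input $X$, the output satisfies
$$d(xx^*,X)\le e_t:=28+\omega\big(1-\tfrac1{160}\big)^t.$$
For $t=0$ the error is at most $\omega$. Let $t\ge1$. If $\mu=1$ then $Y=vv^*$, and (6) suffices. Otherwise put $Y_0=(1-\mu)yy^*+vv^*$. Then $Y_0-Y=(1-\mu)(yy^*-X')$. Lemma 2, the induction hypothesis and (6) give
$$\begin{aligned}d(xx^*,X)&\le d(xx^*,Y_0)+d(Y_0,Y)+d(Y,X)\\&\le\big(12\mu+\tfrac1{10}\big)+(1-\mu)e_{t-1}+\big(16\mu-\tfrac1{10}\big)\\&=28+(1-\mu)(e_{t-1}-28)\ \le\ e_t.\end{aligned}$$
For $t\ge160\log\omega$ we have $e_t\le29$. ∎

### 3.1 Using the Frank-Wolfe solver

Line 4 requires only constant accuracy, so it can be implemented with Hazan's solver.

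**Theorem 2.** *Given $X=VV^*$ with $V\in\mathbb F^{n\times r}$, the vector of Theorem 1 can be found in expected time*
$$\tilde O\Big((\tilde N+n)\big(r+(\omega/\sqrt\delta)^{3.5}\big)\Big).$$

*Proof.* We keep the scale $\delta=1$. First compute the numbers $A_i\bullet X$, in time $O(r\tilde N)$. In line 4, apply Fact 2(a) with $\eta=\frac1{640}$ to
$$f(Y)=z^*Yz-\frac1{16M}\log\sum_ie^{MA_i\bullet(Y-X)},\qquad M=40\log m.$$
This function is within $\frac1{640}$ of the objective in (4), so the total error is below $\frac1{300}$. Along the segment from $Y$ to $Z$, the second derivative of $-f$ is $M/16$ times a variance of the numbers $A_i\bullet(Z-Y)\in[-\omega,\omega]$. We may thus take $C_f=M\omega^2$.

There are $\tilde O(\omega^2)$ iterations, and each tolerates eigenvector error $\Omega(1/C_f)$. The gradient is $zz^*$ plus a combination of the $A_i$, and its spectrum lies in an interval of length $O(\omega)$. By Fact 2(b), an iteration costs $\tilde O((\tilde N+n)\omega^{1.5})$, including the update of the numbers $A_i\bullet Y$. A failure of the Lanczos method can only cost a repetition, since the error analysis uses only the test in line 5.

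The solver returns $Y=UU^*$, where $U$ has $\tilde O(\omega^2)$ columns. With $w=U^*z/\|U^*z\|$ we have $v=Uw$, and $U(I-ww^*)/\sqrt{1-\mu}$ is a factor of $X'$. The recursive call therefore receives a factor with $\tilde O(\omega^2)$ columns. Each iteration of MERGE takes time $O(\tilde N+n)$. Summing over the $t$ levels of the recursion proves the theorem. ∎

## 4 Solving to higher accuracy

To get below error $\sqrt\delta$ we allow rank $k$. We take the soft-max objective of [Haz08] in the factored form of Burer and Monteiro [BM03]:
$$F(V)=\frac1M\log\sum_ie^{M(A_i\bullet VV^*-b_i)},\qquad V\in\mathbb F^{n\times k},\ \ \|V\|_F=1.$$
Call $V$ *second-order critical* if the gradient of $F$ on this sphere vanishes at $V$ and its Hessian on the sphere is positive semidefinite there. Every local minimum has this property. Let
$$\mathrm{OPT}=\min_{X\in\mathcal P}\max_i(A_i\bullet X-b_i).$$

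**Theorem 3.** *Let $M=k\sqrt{\log m/(32\delta)}$. Every second-order critical point $V$ satisfies*
$$\max_i(A_i\bullet VV^*-b_i)\le\mathrm{OPT}+\frac{19\sqrt{\delta\log m}}k.$$

Bounds of order $1/k$ at such points were proved for the Max-Cut SDP in [MMMO17], from which we borrow the idea of averaging the second-order condition over test directions. Setting aside the large eigenvalues, as we do below, is the device behind the rate $\sqrt{\log m}/k$ in trace estimation with failure probability $1/m$ [MMMW21]. These two ideas lead to bounds proportional to $\omega$. To replace $\omega$ by $\sqrt\delta$, we subtract from each test direction the part to which the constraints respond strongly. The commutators show that this part is small.

On $\mathbb F^{n\times k}$ we use the real inner product $\langle C,D\rangle=\mathrm{Re}\,\mathbf{Tr}(C^*D)$.

**Lemma 3.** *Let $\delta=1$, $M>0$ and $\|V\|_F=1$. Let $p$ be a positive probability vector, and let $K=\sum_iy_iA_i$ with $y$ real and $\|y\|_1\le1$. Suppose that $KV=0$ and*
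$$\forall D\in\mathbb F^{n\times k}.\quad\langle D,KD\rangle+2M\sum_ip_i\langle A_iV,D\rangle^2\ge0.\tag{7}$$
*Then $\lambda_{\min}(K)\ge-\frac6k-\frac{32M}{k^2}$.*

*Proof.* Suppose that $Ku=-gu$ with $\|u\|=1$ and $g>0$. Put $\gamma=2/k$. Since $\mathbf{Tr}(V^*V)=1$, the matrix $V^*V$ has $r\ge k/2$ orthonormal eigenvectors with eigenvalues at most $\gamma$. Let $W$ be their real span. Any orthonormal basis $w_1,\dots,w_r$ of $W$ is also orthonormal over $\mathbb F$. For such a basis put $v_j=Vw_j$ and $\Delta_j=uw_j^*$. Then
$$\Big\|\sum_j\alpha_jv_j\Big\|^2\le\gamma\sum_j|\alpha_j|^2\quad\text{for all }\alpha\in\mathbb F^r.\tag{8}$$
By Fact 1, $\|[K,A_i]\|\le1$.

*The case $k\le15$.* Since $Kv_j=0$, we have $|v_j^*A_iu|=|v_j^*[K,A_i]u|/g$. By the adjoint form of (8),
$$\sum_j\langle A_iV,\Delta_j\rangle^2\le\sum_j|v_j^*A_iu|^2\le\gamma/g^2.$$
Summing (7) over $D=\Delta_j$ gives $gr\le2M\gamma/g^2$, so $g^3\le8M/k^2$. By the AM–GM inequality,
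$$\Big(\frac3k+\frac3k+\frac{32M}{k^2}\Big)^3\ge\frac{7776M}{k^4}\ge\frac{8M}{k^2},$$
which proves the lemma in this case.

*The case $k\ge16$.* Give $\mathbb R^m$ the inner product $\langle c,c'\rangle_p=\sum_ip_ic_ic'_i$. Define $T:\mathbb F^{n\times k}\to\mathbb R^m$ by $(TD)_i=\langle A_iV,D\rangle$. Its adjoint is $T^*c=\sum_ip_ic_iA_iV$. Choose the basis $w_j$ to diagonalize the positive semidefinite form
$$w\mapsto\langle uw^*,\ T^*(TT^*+\gamma I)^{-1}T(uw^*)\rangle$$
on $W$, with eigenvalues $q_1\le\dots\le q_r$. Set
$$c^j=(TT^*+\gamma I)^{-1}T\Delta_j,\qquad B_j=\sum_ip_ic^j_iA_i,\qquad Z_j=T^*c^j=B_jV.$$
These definitions give $T(\Delta_j-Z_j)=\gamma c^j$ and
$$\langle Z_j,Z_l\rangle+\gamma\langle c^j,c^l\rangle_p=\langle Z_j,\Delta_l\rangle=\begin{cases}q_j&j=l,\\0&j\ne l.\end{cases}\tag{9}$$

We claim that $q:=\sum_jq_j\le1$. Since $q_j=\mathrm{Re}\,u^*B_jv_j$,
$$q^2\le\Big\|\sum_jB_jv_j\Big\|^2=\sum_{j,l}(B_jv_l)^*(B_lv_j)+\sum_{j,l}v_l^*[B_l,B_j]v_j.$$
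By Cauchy–Schwarz, the first sum on the right has modulus at most
$$\sum_{j,l}\|B_jv_l\|^2\le\sum_j\|Z_j\|_F^2.$$
With $\xi_i=\sum_jc_i^jv_j$, the second sum equals $\sum_{i,i'}p_ip_{i'}\,\xi_{i'}^*[A_{i'},A_i]\xi_i$. By (8), its modulus is at most
$$\Big(\sum_ip_i\|\xi_i\|\Big)^2\le\sum_ip_i\|\xi_i\|^2\le\gamma\sum_j\|c^j\|_p^2.$$
By (9) these two bounds add up to $q$. So $q^2\le q$, which proves the claim.

From now on $j$ and $l$ range over the first $\lceil r/2\rceil\ge k/4$ indices only. For these, $q_j\le2/r\le4/k\le\frac14$. Apply (7) to $D=\Delta_j-Z_j$. Since $K\Delta_j=-g\Delta_j$, we obtain from (9) that
$$0\le-g+2gq_j+\langle Z_j,KZ_j\rangle+2M\gamma^2\|c^j\|_p^2\le-\frac g2+\langle Z_j,KZ_j\rangle+2M\gamma q_j.$$
Summing over $j$ gives
$$\frac{gk}8\le\sum_j\langle Z_j,KZ_j\rangle+\frac{4M}k.\tag{10}$$

It remains to bound the sum in (10). Since $\|KA_iV\|_F=\|[K,A_i]V\|_F\le1$, Cauchy–Schwarz gives
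$$\sum_j\langle Z_j,KZ_j\rangle=\sum_ip_i\Big\langle\sum_jc^j_iZ_j,\ KA_iV\Big\rangle\le\Big(\sum_{j,l}\langle c^j,c^l\rangle_p\langle Z_j,Z_l\rangle\Big)^{1/2}.$$
Apply $xy\le(x+y)^2/4$ to the two terms on the left of (9). The last expression is then at most
$$\Big(\frac1{4\gamma}\sum_jq_j^2\Big)^{1/2}\le\Big(\frac k8\cdot\frac4k\Big)^{1/2}=\frac1{\sqrt2}.$$
Substituting in (10), and using $8/\sqrt2<6$, gives $g\le6/k+32M/k^2$. ∎

*Proof of Theorem 3.* Rescale so that $\delta=1$. Shift $A_i$ and $b_i$ together so that $A_i\bullet VV^*=0$. Let $p_i\propto e^{-Mb_i}$ be the soft-max weights at $V$, and let $K=\sum_ip_iA_i$. For $D$ orthogonal to $V$, put $V_t=(V+tD)/\|V+tD\|_F$. Then
$$A_i\bullet V_tV_t^*=2t\langle A_iV,D\rangle+t^2\langle D,A_iD\rangle+O(t^3),\tag{11}$$
and therefore
$$F(V_t)=F(V)+2t\langle KV,D\rangle+t^2\Big(\langle D,KD\rangle+2M\operatorname{Var}_{i\sim p}\langle A_iV,D\rangle\Big)+O(t^3).$$
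Since also $\langle KV,V\rangle=0$, the first-order condition gives $KV=0$. The second-order condition gives (7) for $D$ orthogonal to $V$. Adding a real multiple of $V$ to $D$ changes neither term of (7), so Lemma 3 applies.

The value $F(V)$ equals $-\sum_ip_ib_i$ plus $1/M$ times the entropy of $p$. Also, $\mathrm{OPT}\ge\lambda_{\min}(K)-\sum_ip_ib_i$. Hence
$$\max_i(A_i\bullet VV^*-b_i)\le F(V)\le\mathrm{OPT}+\frac6k+\frac{32M}{k^2}+\frac{\log m}M=\mathrm{OPT}+\frac{6+2\sqrt{32\log m}}k.$$
For $m\ge2$ the numerator is at most $19\sqrt{\log m}$. ∎

### 4.1 A matching lower bound

The hard instances are random polytopes, in the manner of Gluskin [Glu89]. Some lower bound on $m$ is necessary here, since rank $O(\sqrt m)$ solves (1) exactly.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For all $\delta>0$, $k\ge1$ and $m\ge Ck^3$, there is a feasible instance of (1), with commutators of norm at most $\delta$, in which every $Y\in\mathcal P$ of rank at most $k$ violates some constraint by at least*
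$$c\sqrt\delta\,\min\{1,\sqrt{\log m}/k\}.$$

*Proof.* Let $n=2k$. Let $G$ be a standard Gaussian element of the real Euclidean space of Hermitian $n\times n$ matrices. There is an absolute constant $C_0$ with $\Pr[\|G\|\le C_0\sqrt n]\ge\frac12$ [Ver18, Section 4.4]. Let $A=G/((C_0+1)\sqrt n)$ if this matrix has norm at most one, and let $A=0$ otherwise. Put
$$\theta=\min\Big\{\sqrt n,\ \sqrt{\frac{\log m}{6n}}\Big\},\qquad s=\frac\theta{(C_0+1)\sqrt n}.$$

Fix a Hermitian $\Delta$ with $\|\Delta\|_1=1$, and let $S=\operatorname{sign}(\Delta)$. Then $S\bullet\Delta=1$, $\|S\|\le1$ and $\|S\|_F^2\le n$. By symmetry, the set
$$\Lambda=\{H:\|H\|\le C_0\sqrt n,\ H\bullet\Delta\ge0\}$$
has Gaussian measure at least $\frac14$. A change of measure and Cauchy–Schwarz give
$$\tfrac14\le\mathbb E\Big[\mathbf 1_{G\in\Lambda+\theta S}\ e^{\theta S\bullet G-\theta^2\|S\|_F^2/2}\Big]\le\Pr[G\in\Lambda+\theta S]^{1/2}\,e^{\theta^2n/2}.$$
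If $G\in\Lambda+\theta S$, then $\|G\|\le(C_0+1)\sqrt n$ and $G\bullet\Delta\ge\theta$. Hence $\Pr[A\bullet\Delta\ge s]\ge m^{-1/6}/16$.

Take $m$ independent copies $A_i$ of $A$. For fixed $\Delta$, the probability that $\max_iA_i\bullet\Delta<s$ is at most $\exp(-m^{5/6}/16)$. The unit sphere of the trace norm has an $s/2$-net of size at most $(1+4/s)^{n^2}=\exp(O(k^2\log2k))$. For large $C$, a union bound over this net yields matrices of norm at most one such that
$$\max_iA_i\bullet\Delta\ge\tfrac s2\|\Delta\|_1\quad\text{for all Hermitian }\Delta.$$

Set $b_i=A_i\bullet I/n$, so that $I/n$ is feasible. If $Y\in\mathcal P$ has rank at most $k$, then $Y-I/n$ has trace zero and at least $k$ eigenvalues equal to $-1/n$. Thus $\|Y-I/n\|_1\ge1$, and $Y$ violates some constraint by at least $s/2$. The commutators have norm at most $2$, so multiplying the instance by $\sqrt{\delta/2}$ completes the proof. ∎

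## 5 QST with pure hypotheses

Hazan [Haz08] motivates low-rank hypotheses by Occam's Razor. For almost commuting measurements, the hypothesis can be taken to be pure.

**Corollary 1.** *Let $\mathcal E$ be any set of measurements whose pairwise commutators have norm at most $\delta$. Every mixed state agrees with some pure state up to $30\sqrt\delta$ on all of $\mathcal E$ simultaneously. Moreover, suppose that (2) is feasible, that all $E_i\in\mathcal E$, and that $31\sqrt\delta\le\varepsilon\le1$. Then a pure $\varepsilon$-approximate solution of (2) can be found, with high probability, in expected time $\tilde O((\tilde N+N)/\varepsilon^{3.5})$.*

*Proof.* The first claim is Theorem 1 and the remark after it. For the second, solve (2) to accuracy $\varepsilon/31$ by Fact 2(c). Then apply Theorem 2 with $\omega=1$, using $(\varepsilon/31)^2$ as the bound on the commutators. ∎

As an illustration, let $N=2^\nu$. Let $\mathcal E$ consist of all tests that choose a random set of qubits and perform a two-outcome measurement on that set, where each qubit is chosen with probability at most $\ell/\nu$. The sets chosen by two independent tests meet with probability at most $\ell^2/\nu$. Measurements on disjoint sets commute, and any two measurements have commutator norm at most $\frac12$. So we may take $\delta=\ell^2/(2\nu)$, and one pure state reproduces all of these tests up to $22\ell/\sqrt\nu$.

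For formulation (3), the rank-$k$ bound does not depend on $m$.

**Corollary 2.** *Suppose that $\|[E_i,E_j]\|\le\delta$ for all $i,j$. Every second-order critical point of $V\mapsto L(VV^*)$ on the unit sphere of $\mathbb F^{N\times k}$ satisfies*
$$\sqrt{L(VV^*)}\le\min_{X\in\mathcal P}\sqrt{L(X)}+\frac{10\sqrt\delta}k.$$

*Proof.* Rescale and shift so that $\delta=1$ and $E_i\bullet VV^*=0$. Let $R=\sqrt{L(VV^*)}$. We may assume that $R>10/k$. Put $y_i=-b_i/(mR)$ and $K=\sum_iy_iE_i$. Then $\|y\|_2=m^{-1/2}$ and $\|y\|_1\le1$. By (11),
$$L(V_tV_t^*)=R^2+4Rt\langle KV,D\rangle+t^2\Big(2R\langle D,KD\rangle+\frac4m\sum_i\langle E_iV,D\rangle^2\Big)+O(t^3).$$
As in the proof of Theorem 3, Lemma 3 applies, now with uniform $p$ and $M=1/R$. For every $X\in\mathcal P$, Cauchy–Schwarz gives
$$\sqrt{L(X)}\ge\sum_iy_i(E_i\bullet X-b_i)=K\bullet X+R\ge R-\frac6k-\frac{32}{Rk^2}\ge R-\frac{10}k.\qquad∎$$
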